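# The value of the ranking channel in shadow-score auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an auction must motivate a third-party executor, the optimal mechanism ranks bidders by shadow scores, and reserve prices generally cannot reproduce that ranking. This paper measures what the ranking is worth when private values are independent, nonnegative, and regular. Bidder-specific reserves can always match a mechanism's winning probabilities, and so deliver the same execution incentives at the same cost. If bidders share a virtual value function, these reserves keep at least the fraction $2\sqrt s/(1+\sqrt s)$ of auction revenue, where $s$ is the probability of no sale. The implied loss bound is tight for every $s\in(0,1)$, even if the seller reoptimizes and randomizes reserves. With two identically distributed bidders, reserves can lose almost the entire payoff. For arbitrary regular distributions, the formula gives the worst case to first order as $s\to0$ and as $s\to1$.

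## 1 Introduction

A public seller often has more freedom to decide who may bid than to decide how bids are compared. An agency may be able to set different minimum prices for different firms, yet be unable to reject the highest admissible offer in favor of a lower one. This restriction matters when the identity of the winner affects how well the project is carried out.

Vaccari (2026) develops a model of this situation. An executor invests in capacity before the auction and receives a bonus upon success. Some winners make the bonus a stronger incentive than others, so the optimal auction adds bidder-specific shadow values to virtual values. Vaccari calls the resulting reordering of eligible bidders the *ranking channel*. He shows that reserve auctions generally cannot implement the optimal allocation, and he computes the loss from a common reserve in a uniform example.

This paper asks how much the ranking channel is worth to a seller who can already use bidder-specific reserves. It could matter for execution incentives, for the efficiency of the allocation, or for the prices that bidders pay. With independent, nonnegative, regular values, the three effects are very different in size.

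First, execution incentives do not require it. Every vector of winning probabilities is generated by some vector of reserves. Because the executor acts before values are drawn, matching these probabilities is enough to reproduce his incentives and their cost.

Second, its effect on efficiency is limited. The matching reserves preserve at least three quarters of the winner's expected value.

Third, its effect on revenue depends on how often the seller can afford to keep the object. Let $s$ be the probability of no sale. When bidders share a virtual value function, as identically distributed bidders do, giving up the ranking channel costs at most the fraction
$$\frac{1-\sqrt s}{1+\sqrt s}$$
of auction revenue. No smaller bound is valid in this class, even for the best lottery over reserves. The loss can be nearly total with two identically distributed bidders. However, if values are identically distributed and two bidders share the highest winning probability, reserves keep more than 61 percent of revenue for every $s$.

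Section 2 describes the model. Section 3 constructs the matching reserves. Section 4 derives the tight revenue bound. Section 5 allows virtual value functions to differ, and Section 6 concludes. Proofs are in the Appendix.

### 1.1 Related literature

The closest work is Vaccari (2026), whose model I use. His Proposition 1 gives conditions under which reserve formats are strictly suboptimal, but does not bound the loss. His Proposition 2 quantifies the loss for common reserves in one example. Section 4.3 shows that bidder-specific reserves recover most of the largest loss in that example.

The paper also relates to approximations of the Myerson (1981) auction by personalized reserves. Hartline and Roughgarden (2009) obtain half of optimal revenue for regular bidders. Better constants come from Beyhaghi et al. (2021), and from prophet inequalities such as that of Bubna and Chiplunkar (2023) through the reduction of Chawla et al. (2010). Ma and Sivan (2019) show that no guarantee above $0.778$ is possible when distributions may be irregular. In this literature the seller is free to withhold the object. An execution constraint removes that freedom, and Proposition 3 shows that no constant guarantee survives.

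Pai and Vohra (2012) and Athey, Coey, and Levin (2013) compare subsidies with set-asides under distributional goals. Kotowski (2018) studies asymmetric reserves in first-price auctions. Correa et al. (2021) prove prophet inequalities with target selection probabilities. Their rewards are nonnegative, whereas prescribed winning probabilities here can force sales at negative virtual values.

The proofs use revenue curves (Bulow and Roberts, 1989), the ex ante relaxation (Alaei, 2014), and triangular distributions (Alaei et al., 2015). Proposition 1 adapts the familiar inversion of market shares under gross substitutes (see Berry, 1994). Proposition 2 is a two-event correlation gap (see Yan, 2011).

## 2 Environment

A seller offers one object to bidders $i=1,\dots,n$, who are risk neutral and have quasi-linear utility. Values are independent. Bidder $i$'s value has distribution $F_i$ and density $f_i>0$ on $[\underline v_i,\overline v_i]$.

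**Assumption 1.** For every $i$, $\underline v_i\ge0$ and the virtual value $\varphi_i(v)=v-(1-F_i(v))/f_i(v)$ is strictly increasing.

This assumption is maintained throughout.

Before values are drawn, an executor decides whether to exert unobservable effort at cost $\psi>0$. If bidder $i$ wins, execution succeeds with probability $\sigma_i$ under effort and $\sigma_i-\Delta_i$ otherwise, where $\Delta_i\geq 0$. Success can be rewarded with a bonus of at most $B_i$. Under effort, the seller also receives an execution payoff $g_i\in\mathbb R$.

A *mechanism* is a Bayesian incentive compatible and interim individually rational auction with allocation rule $x$, together with bonus expenditures $0\le q_i(v)\le B_ix_i(v)$. It induces effort if
$$\mathbb E\Big[\sum_i\Delta_iq_i(v)\Big]\ge\psi .$$
Denote its winning probabilities, sale probability, and no-sale probability by
$$w_i=\mathbb E[x_i(v)],\qquad T=\sum_iw_i,\qquad s=1-T .$$
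Its *revenue* $R$ is the expected sum of bidder payments. Under effort, the seller's payoff is
$$\Pi=R+\sum_ig_iw_i-\sum_i\sigma_i\,\mathbb E[q_i(v)].$$

By Myerson (1981), $R$ is at most the virtual surplus $\mathbb E[\sum_i\varphi_i(v_i)x_i(v)]$, with equality when the lowest types obtain zero utility. Vaccari (2026, Theorem 1) shows that, if $\psi<\max_i\Delta_iB_i$, an optimal effort-inducing mechanism sells to the highest nonnegative shadow score
$$\varphi_i(v_i)+g_i+B_i\max\{\lambda\Delta_i-\sigma_i,0\}$$
for some $\lambda\ge0$. The guarantees below hold against every mechanism, and thus against this one.

A *reserve auction* sets reserves $r_i\in[\underline v_i,\overline v_i]$. Bidder $i$ is eligible if $v_i\ge r_i$. The highest eligible bidder wins and pays the larger of its reserve and the highest rival eligible bid. This is the eager second-price auction (Paes Leme, Pál, and Vassilvitskii, 2016). It is truthful in dominant strategies, and its revenue equals its virtual surplus.

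A *reserve lottery* draws the reserves at random, independently of values and after effort is chosen. Both formats may use any feasible bonuses.

## 3 Reserves and execution incentives

The executor cares about how often each bidder wins, but not about the value profiles at which this happens. Reserves are flexible enough to control the former.

**Proposition 1.** *For every mechanism there is a reserve auction with the same winning probabilities. The reserves are unique if $s>0$. With suitable bonuses that depend only on the winner's identity, the executor has the same expected payoff as in the original mechanism under either effort choice, and the expected bonus cost is unchanged.*

I call this the *matched auction*, and denote its revenue and payoff by $\hat R$ and $\hat\Pi$. If $s=0$, any matching reserves may be used. All execution terms cancel, so
$$\Pi-\hat\Pi=R-\hat R. \tag{1}$$
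In particular, reserves can induce effort whenever any mechanism can.

If all bidders have the same distribution $F$, the matching reserves are explicit. Label the bidders so that $w_1\ge\dots\ge w_n$. Then
$$F(r_k)^k\prod_{j>k}F(r_j)=1-\sum_j\min\{w_j,w_k\},\qquad k=n,\dots,1. \tag{2}$$

The matched auction may sell to a bidder's low types more often than the original mechanism does. The next result limits this misallocation.

**Proposition 2.** *The winner's expected value in the matched auction is at least $(3+s)/4$ times its expected value in the original mechanism, counting zero when there is no sale.*

## 4 The value of the ranking channel

If virtual value functions differ, the seller wants to reorder bidders even without an executor. The next assumption removes this motive.

**Assumption 2.** There is a distribution $F$ satisfying Assumption 1 such that each $F_i$ is $F$ conditioned on $v\ge\underline v_i$.

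All bidders then have the same virtual value function $\varphi$ on their supports. The assumption includes the identically distributed values for which Vaccari compares formats. Define
$$\gamma(s)=\frac{2\sqrt s}{1+\sqrt s}.$$

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold.*

*(i) **Guarantee.** For every mechanism, the matched auction earns $\hat R\ge\gamma(s)R$. Hence $\Pi-\hat\Pi\le(1-\gamma(s))R$.*

*(ii) **Tightness.** For every $s\in(0,1)$ and $\eta>0$, there is a two-bidder environment satisfying both assumptions with the following property. The optimal shadow-score auction has no-sale probability $s$, revenue $R>0$, and payoff $\Pi>0$, while every effort-inducing reserve lottery has payoff at most $\Pi-(1-\gamma(s)-\eta)R$.*

The bound depends on the primitives only through $s$. If the optimal auction leaves the object unsold a quarter of the time, reserves keep two thirds of its revenue. If it does so one percent of the time, they may keep as little as $2/11$.

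The reason is that a favored bidder pays only if a low bid puts its victory at risk. A shadow-score auction creates this risk by passing the object to a rival when the favored bid is low, while protecting high favored bids. A reserve auction has two cruder instruments. It can withhold the object, which generates no execution incentive. Or it can admit a rival, who may then defeat high favored bids as well as low ones. When the object must almost always be sold, and mostly to one bidder, neither instrument can be used much.

### 4.1 When reserves lose almost everything

The example behind Theorem 1(ii) uses unequal execution payoffs $g_i$. The executor's constraint alone can also make reserves arbitrarily poor.

**Proposition 3.** *For every $\eta>0$, there is an environment with two identically distributed regular bidders and $g_1=g_2=0$ in which the optimal effort-inducing payoff is positive, and no effort-inducing reserve lottery earns more than the fraction $\eta$ of it.*

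In this example the matched auction still preserves three quarters of the winner's expected value, by Proposition 2. The seller is simply unable to collect it.

### 4.2 Competition among favored bidders

A second favored bidder supplies the missing threat. For $k\ge2$, let
$$c_k=1-\max_{e\in[0,1]}e^{1-1/k}(1-e).$$
Then $c_2=1-2/(3\sqrt3)\approx0.615$, and $c_k$ increases to $3/4$.

**Proposition 4.** *Suppose that values are identically distributed.*

*(i) If at least $k\ge2$ bidders share the highest winning probability, then $\hat R\ge c_kR$.*

*(ii) Even in this case of identical distributions, neither $c_k$ in part (i) nor $\gamma(s)$ in Theorem 1(i), for $s\in(0,1)$, can be replaced by a larger number.*

Part (i) applies to a shadow-score auction whenever $k$ bidders share the largest score adjustment.

### 4.3 The two-bidder uniform example

Vaccari considers two bidders with uniform values on $[0,1]$ and requires bidder 1 to win with probability at least $\kappa$. Among requirements that a common reserve can meet, its loss is largest at $\kappa=1/2$. There it earns $1/3$, while the shadow-score auction earns $77/192\approx0.401$ with $w=(1/2,5/16)$.

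Equation (2) gives $r_2=\sqrt6/4$ and $r_1=\sqrt6/8$. The matched auction earns
$$2\int_{r_2}^1(2v-1)v\,dv+r_2\int_{r_1}^{r_2}(2v-1)\,dv=\frac{25}{48}-\frac{7\sqrt6}{128}\approx0.387 .$$
About 79 percent of the gap is therefore recovered without reordering any eligible bidders.

## 5 When virtual values differ

Without Assumption 2, a reserve auction also gives up the reordering that is useful for screening. The next result shows that this does not change the worst case at either end of the range of $s$.

**Theorem 2.** *Suppose only that Assumption 1 holds. Every mechanism and its matched auction satisfy the following.*

*(i) If $s>0$, then $R\le\big(1/\gamma(s)+3\big)\hat R$. If $\max_iw_i<1$, then $R\le\big(4+1/(1-\max_iw_i)\big)\hat R$.*

*(ii) If $s>0$, then $R\le\big(1+(1-\gamma(s))/s\big)\hat R$. If, in addition, $\varphi_i(r_i)\ge0$ for every $i$, then $R\le(2-\gamma(s))\hat R\le\hat R/\gamma(s)$.*

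Let $\gamma^*(s)$ be the infimum of $\hat R/R$ over all environments satisfying Assumption 1 and all mechanisms with no-sale probability $s$ and $R>0$. Theorem 1(ii) gives $\gamma^*\le\gamma$ on $(0,1)$, so Theorem 2 implies
$$\gamma^*(s)\sim2\sqrt s\quad\text{as }s\to0,\qquad 1-\gamma^*(s)\sim\frac{1-s}{4}\quad\text{as }s\to1 .$$
Part (i) also shows that the revenue ratio can approach zero only if a single bidder's winning probability approaches one.

## 6 Concluding remarks

A seller who can set bidder-specific reserves does not need shadow scores to motivate the executor. Scores allow her to favor a bidder and still make that bidder pay. With a common virtual value function, the worst-case value of this ability is exactly the fraction $(1-\sqrt s)/(1+\sqrt s)$ of revenue.

Two questions remain open. I have not determined whether $\gamma^*(s)=\gamma(s)$ at intermediate $s$. Also, for identically distributed values and fixed $s$, exact tightness is proved only for the matched auction. The best reserve auction may have a better guarantee in that subclass.

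## Appendix: Proofs

For upper bounds on $R$, I take $R$ to equal virtual surplus, which can only increase it. Ties have probability zero and are ignored.

### A.1 Matching reserves

**Proof of Proposition 1.** Let $W_i(r)$ be bidder $i$'s winning probability under reserves $r$. It is continuous, nonincreasing in $r_i$, and nondecreasing in the other reserves. Moreover,
$$\sum_iW_i(r)=1-\prod_iF_i(r_i).$$

The set $\{r:W_i(r)\le w_i\text{ for all }i\}$ is compact and contains $(\overline v_1,\dots,\overline v_n)$. Choose a point in it that minimizes $\sum_ir_i$. If $W_i(r)<w_i$ for some $i$, then $\prod_jF_j(r_j)>0$, so $r_i>\underline v_i$. Slightly lowering $r_i$ stays in the set, a contradiction. Thus $W(r)=w$.

Suppose $s>0$ and $r,r'$ are both solutions. Let $r''$ be their coordinatewise minimum. Monotonicity gives $W_i(r'')\le w_i$ for every $i$, so $\prod_iF_i(r_i'')\ge s=\prod_iF_i(r_i)$. Since each $F_i$ is strictly increasing, $r''=r$. Likewise $r''=r'$.

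Finally, pay the bonus $b_i=\mathbb E[q_i]/w_i\in[0,B_i]$ upon success when $i$ wins, with $b_i=0$ if $w_i=0$. This preserves every $\mathbb E[q_i]$, and these determine the executor's payoffs and the bonus cost. ∎

**Proof of (2).** Suppose $r_j\le r_k$. By symmetry, bidder $j$ wins with a value above $r_k$ with probability exactly $w_k$. If $r_j<r_k$, it also wins with a lower value with positive probability. Thus winning probabilities are ordered strictly opposite to reserves. The winner's value exceeds $r_k$ with probability $\sum_j\min\{w_j,w_k\}$, and the left side of (2) is the complementary probability. ∎

Let $A(t)$ and $\hat A(t)$ be the probabilities that the object goes to a bidder with value above $t$, in the original mechanism and the matched auction respectively. For fixed $t$, define
$$H=\{i:r_i>t\},\qquad m=\sum_{i\in H}w_i,\qquad y=1-\prod_{i\notin H}F_i(t).$$

**Lemma 1.** *$A(t)\le\min\{T,y+m\}$ and $\hat A(t)\ge y+m-ym$.*

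*Proof.* In the original mechanism, bidders in $H$ win with probability $m$. Some bidder outside $H$ has value above $t$ with probability $y$. This gives the first bound.

In the matched auction, $1-\hat A(t)=(1-y)\prod_{i\in H}F_i(r_i)$. The product is at most $1-m$, because a bidder in $H$ wins only when some bidder in $H$ is eligible. ∎

**Proof of Proposition 2.** By Lemma 1 and the inequality of arithmetic and geometric means,
$$1-\hat A\le(1-y)(1-m)\le(1-A/2)^2.$$
Hence $\hat A\ge A(1-A/4)\ge A(1-T/4)$. Integrate over $t\ge0$. ∎

### A.2 A common virtual value

Write $\gamma=\gamma(s)$. Note that $\gamma T=2\sqrt s(1-\sqrt s)$ and $(1-\gamma)T=(1-\sqrt s)^2$.

**Lemma 2.** *If $K\ge0$, $K+d\le T$, and $4sd\le K^2$, then $K\ge\gamma(K+d)$.*

*Proof.* This is immediate if $K\ge\gamma T$. Otherwise $s>0$, and
$$d\le \frac{K\gamma T}{4s}=K\,\frac{1-\sqrt s}{2\sqrt s}=K\Big(\frac1\gamma-1\Big).\qquad∎$$

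**Proof of Theorem 1(i).** Let $[\underline v,\overline v]$ be the support of $F$. The function $\varphi$ is bounded and increasing, and has mean $\underline v$ under $F$. Therefore, for almost every $v$,
$$\varphi(v)=\underline v+\int_{(\underline v,\overline v)}\big[\mathbf 1\{v>t\}-(1-F(t))\big]\,d\varphi(t).$$
It follows that
$$R=\underline vT+\int\big[A(t)-(1-F(t))T\big]\,d\varphi(t),$$
and the same identity holds for $\hat R$ and $\hat A$. Fix an interior $t$, and put $z=F(t)$ and $p=1-z$. Since $\underline v\ge0$, it suffices to prove
$$\hat A-pT\ge\gamma\,(A-pT). \tag{3}$$

If $H$ contains every bidder, then $\hat A=T\ge A$, and (3) holds. Otherwise $y\ge p$, because $F_i\le F$ for every $i$. Set
$$K=\frac{\hat A-pT}{z},\qquad d=\frac{A-\hat A}{z}.$$
Lemma 1 gives $K+d\le T$ and $d\le ym/z$. Using $1-m\ge s$, it also gives
$$zK\ge y+m-ym-p+ps=mz+(y-p)(1-m)+ps\ge mz+ys .$$
Thus $K\ge0$ and $K^2\ge4mys/z\ge4sd$. Lemma 2 yields (3). ∎

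The tightness proofs use the following distribution. Fix $z\in(0,1)$, $p=1-z$, and a small $\varepsilon>0$. Let $F^\varepsilon$ be the distribution of
$$v(u)=\min\Big\{1,\frac{p(1-u)}{zu}\Big\}+\varepsilon(1-u),\qquad u\sim U[0,1].$$
It has a positive density on $[0,1+\varepsilon]$. The virtual value at $v(u)$ is the derivative of $uv(u)$, namely
$$1+\varepsilon(1-2u)\quad\text{for }u<p,\qquad -\frac pz+\varepsilon(1-2u)\quad\text{for }u>p. \tag{4}$$
This is strictly decreasing in $u$, so Assumption 1 holds.

**Proof of Theorem 1(ii).** Take $z=\sqrt s$ and $\varepsilon<p$. Bidder 1 has distribution $F^\varepsilon$. Bidder 2 has distribution $F^\varepsilon$ conditioned on $u\le\varepsilon$. Let
$$g_1=0,\quad g_2=-(1+\varepsilon),\quad\sigma_i=\Delta_i=1,\quad B_i=B,\quad\psi=(1-s)B,$$
with $B>0$ small. Effort can be induced exactly when the sale probability is at least $1-s$, and its minimal cost is then $\psi$.

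By (4), bidder 2's adjusted virtual value $\varphi+g_2$ equals $-2\varepsilon u_2\in[-2\varepsilon^2,0]$. Bidder 1's is positive if $u_1<p$ and, for small $\varepsilon$, is below $-2\varepsilon^2$ otherwise. Since $p<1-s=p+zp$, the sale constraint binds. The optimal mechanism sells to bidder 1 if $u_1<p$, and otherwise sells to bidder 2 if $u_2\le\varepsilon p$. Its no-sale probability is $s$, and
$$R=1-s+O(\varepsilon),\qquad\Pi=p-\psi+O(\varepsilon).$$

Now consider any reserves. Let $a_i=1-F_i(r_i)$, so that the no-sale probability is $s_r=(1-a_1)(1-a_2)$. The seller's receipts are bounded as follows.

- Bidder 2 pays at most $1+\varepsilon$, so sales to bidder 2 yield at most zero once $g_2$ is included.
- If bidder 2 is eligible, bidder 1 wins only if $u_1\le\varepsilon$. This contributes at most $2\varepsilon$.
- If bidder 2 is ineligible, bidder 1's expected payment is $a_1v(a_1)\le p(1-a_1)/z+\varepsilon$.

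The payoff before bonuses is thus at most $ps_r/z+3\varepsilon$. An effort-inducing lottery has $\mathbb E[s_r]\le s$, so its payoff is at most $pz+3\varepsilon-\psi$. The loss is at least $p^2-O(\varepsilon)$, and $p^2=(1-\gamma)(1-s)$. Take $\varepsilon$ small. ∎

**Proof of Proposition 3.** Fix $\delta,\varepsilon\in(0,1)$. Both values have the increasing, hence regular, density $f(v)=\delta/2+(2-\delta)v$ on $[0,1]$. Let
$$\sigma_1=\Delta_1=1,\quad\sigma_2=\Delta_2=1-\delta,\quad B_i=B,\quad\psi=B(1-\delta\varepsilon).$$
Effort can be induced exactly when
$$s+\delta w_2\le\delta\varepsilon, \tag{5}$$
and its minimal cost is then $\psi$.

Consider a reserve auction, and let $a_2=1-F(r_2)$. The price is at most $1$ if bidder 2 is eligible and at most $r_1$ otherwise. We have
$$w_2\ge\Pr(v_2\ge r_2,\ v_2>v_1)\ge a_2/2,\qquad s=(1-a_2)F(r_1)\ge(1-a_2)\,\delta r_1/2 .$$
Revenue is therefore at most $a_2+(1-a_2)r_1\le2w_2+2s/\delta$. This bound is linear, so it also holds for lotteries. By (5), every effort-inducing reserve lottery has revenue at most $2\varepsilon$.

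Alternatively, offer the object to bidder 1 at price $F^{-1}(\varepsilon)$, and give it to bidder 2 if bidder 1 declines. This satisfies (5) and earns $(1-\varepsilon)F^{-1}(\varepsilon)\sim2\varepsilon/\delta$ as $\varepsilon\to0$. Choose $\delta<\eta$, then $\varepsilon$ small, and then $B$ small. ∎

**Proof of Proposition 4.** For part (i), it suffices to prove (3) with $c_k$ in place of $\gamma$. As before, we may assume that some bidder is outside $H$. The $k$ leading bidders have the lowest reserve, by the proof of (2), so they are all outside $H$. Thus $e:=1-y\le z^k$. Lemma 1 gives
$$\hat A-pT-c_k(A-pT)\ \ge\ z-e(1-m)-c_k\big[z-(e-m)^+\big],$$
where the nonnegative term $(1-c_k)ps$ has been dropped.

The right side is affine in $m$ on $[0,e]$ and nondecreasing on $[e,1]$. At $m=0$ it equals $(1-c_k)(z-e)\ge0$. At $m=e$ it equals $(1-c_k)z-e(1-e)$, which is nonnegative because $z\ge e^{1/k}$. This proves part (i).

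For part (ii), take $k\ge1$ leading bidders and $L$ other bidders, all with distribution $F^\varepsilon$. Fix $m\in(0,z^k]$ and put $y=1-z^k$. Sell to the highest leading bidder if some leading bidder has $u<p$. Otherwise, with probability $m/z^k$, sell to the highest of the other bidders. This rule is monotone, and has $T=y+m$. By (4), its revenue under envelope payments tends to $T$ as $\varepsilon\to0$ and $L\to\infty$.

For large $L$, equation (2) shows that the other bidders' common matching reserve $r$ satisfies
$$F^\varepsilon(r)^{k+L}=1-(k+L)m/L.$$
Hence $F^\varepsilon(r)\to1$ and $F^\varepsilon(r)^L\to1-m$. The leaders' reserve $r_1$ satisfies $F^\varepsilon(r_1)^k\to(z^k-m)/(1-m)<z^k$. Thus $r_1<v(p)<r$ for large $L$, and $\hat A(v(p))\to T-ym$. By (4),
$$\hat R\to T-ym/z .$$
For $k=1$, the choice $z=\sqrt s$ and $m=z-s$ gives the ratio $\gamma(s)$. For $k\ge2$, choose $m=z^k=e$, where $e$ attains the maximum defining $c_k$. This gives the ratio $c_k$. ∎

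### A.3 Different virtual values

Let $J_i(u)=uF_i^{-1}(1-u)$ be bidder $i$'s revenue curve. It is nonnegative and concave, with $J_i(0)=0$ and slope $\varphi_i(F_i^{-1}(1-u))$. Write $a_i=1-F_i(r_i)$.

**Proof of Theorem 2(i).** Label the bidders so that $w_1$ is largest. We may assume $0<w_1<1$.

*Step 1: individual losses.* In the matched auction, bidder $i$ faces a price determined by its rivals. Let $U_i\le a_i$ be the probability, given the rivals' values, that its value exceeds this price. Then $\mathbb E[U_i]=w_i$, and its expected payment is $\mathbb E[J_i(U_i)]$. For $p\in(0,1)$, concavity gives
$$J_i(u)\ge F_i^{-1}(1-p)\,\min\Big\{u,\frac{p(1-u)}{1-p}\Big\}. \tag{6}$$
The minimum equals $u-(u-p)^+/(1-p)$. Define
$$t_i=F_i^{-1}(1-w_i)\ge r_i,\qquad\ell_i=\Pr(v_i>t_i\text{ and }i\text{ loses}),\qquad d_i=\frac{\ell_i}{1-w_i},$$
where the probability refers to the matched auction.

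We have $\ell_i=\mathbb E(w_i-U_i)^+=\mathbb E(U_i-w_i)^+$. So (6) with $p=w_i$ shows that $i$ pays at least $t_i(w_i-d_i)$, which is also trivially true if $w_i=0$. In the original mechanism, $i$'s virtual surplus is at most $J_i(w_i)=t_iw_i$, since $\varphi_i$ is increasing. Therefore
$$R-\hat R\le\sum_it_id_i. \tag{7}$$

*Step 2: bidders other than 1.* We have
$$\sum_{i\ne1}t_id_i=\mathbb E\Big[\sum_{i\ne1}\frac{t_i\,\mathbf 1\{v_i>t_i,\ i\text{ loses}\}}{1-w_i}\Big].$$
The inner sum vanishes unless two bidders are eligible. Condition on the identities and values of the two highest eligible bidders, and let $Z$ be the lower of these values. Every nonzero term has $t_i\le Z$, and the price is at least $Z$.

The runner-up contributes at most $2Z$, because $w_i\le1/2$ for $i\ne1$. Each remaining bidder is conditioned only on $v_i<\max\{r_i,Z\}$, so its value exceeds $t_i$ with probability at most $w_i$. In expectation, these bidders contribute at most $Z\sum_{i\ne1}w_i/(1-w_1)\le Z$. Hence
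$$\sum_{i\ne1}t_id_i\le3\hat R.$$
The price is also at least $t_1$ whenever bidder 1 loses with $v_1>t_1$, so $t_1\ell_1\le\hat R$. With (7), this proves the second claim of part (i).

*Step 3: bidder 1.* Suppose $s>0$, and write $t=t_1$ and $p=w_1$. Define
$$Q=\prod_{j\ne1}F_j(\max\{t,r_j\}),\qquad\tau_j=\frac{F_j(r_j)}{F_j(\max\{t,r_j\})}\in(0,1],\qquad\tau=\prod_{j\ne1}\tau_j .$$
Then $Q\tau(1-a_1)=s$. With probability $Q$, no rival has an eligible bid above $t$, in which case $p\le U_1\le a_1$. Thus
$$K_1:=p-d_1=\mathbb E\min\Big\{U_1,\frac{p(1-U_1)}{1-p}\Big\}\ge\frac{Qp(1-a_1)}{1-p}=\frac{sp}{\tau(1-p)}. \tag{8}$$

Let $h_j$ be the probability that rival $j$ wins with a value above $t$. I claim that $j$ pays at least $t\tau_jh_j$ in expectation. This is clear if $r_j\ge t$ or $h_j=0$. Otherwise put $p_j=1-F_j(t)\in(0,1)$, so that $h_j=\mathbb E\min\{U_j,p_j\}$. The claim follows from (6) at $p_j$, because $(1-U_j)/(1-p_j)\ge\tau_j$.

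Given $v_1>t$, a rival wins with a value above $t$ with probability $\ell_1/p$. Given $v_1\le t$, this probability is $1-Q\ge\ell_1/p$. Hence $\ell_1/p\le\sum_{j\ne1}h_j\le T-p$.

Set $K_0=\tau\ell_1/p$ and $K=K_0+K_1$. The preceding bounds and (8) give
$$\hat R\ge tK,\qquad K+d_1=K_0+p\le T,\qquad K^2\ge4K_0K_1\ge4sd_1 .$$
By Lemma 2, $td_1\le(1/\gamma-1)\hat R$. Combine this with (7) and Step 2. ∎

**Proof of Theorem 2(ii).** Suppose first that $\varphi_i(r_i)\ge0$ for every $i$.

*Step 1: scores.* Put $S_i=(\varphi_i(v_i)-\varphi_i(r_i))^+$. An eligible bidder has $S_i\le\varphi_i(v_i)\le v_i$. Let $V$, $S$, and $P$ be the winner's value, score, and price in the matched auction, all zero if there is no sale. Since winning probabilities agree, the terms $\varphi_i(r_i)w_i$ cancel, and
$$R-\hat R\le\mathbb E[\max_iS_i-S]=\int_0^\infty\big(Y(\theta)-h(\theta)\big)\,d\theta, \tag{9}$$
where $Y(\theta)=\Pr(\max_iS_i>\theta)$ and $h(\theta)=\Pr(S>\theta)$.

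*Step 2: one score level.* Fix $\theta>0$, and call $j$ *strong* if $S_j>\theta$. This occurs when $v_j$ exceeds a threshold $e_j\in[r_j,\overline v_j]$. A strong bidder is eligible and has value above $\theta$, so $Y(\theta)\le\hat A(\theta)\le T<1$.

Condition on a winner who has value $v>\theta$ and is not strong. Each rival $j$ is independently conditioned on $v_j<\max\{v,r_j\}$. The probability that nobody is strong is therefore
$$\prod_j\frac{F_j(e_j)}{F_j(\max\{v,e_j\})},$$
where the winner's factor equals one. The product of the numerators is $1-Y(\theta)$. The product of the denominators is at most $1-Y(v)$, because $S_j>v$ implies that $j$ is strong and has value above $v$. The conditional probability is thus at least $(1-Y(\theta))(1+Y(v))$.

Take expectations over the event $\{S\le\theta<V\}$, which has probability $\hat A(\theta)-h(\theta)$. Suppressing the argument $\theta$,
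$$\hat A-Y\ge(1-Y)\Big(\hat A-h+\mathbb E\big[Y(V)\mathbf 1\{S\le\theta<V\}\big]\Big).$$
Equivalently,
$$Y-h+\mathbb E\big[Y(V)\mathbf 1\{S\le\theta<V\}\big]\le\frac{Y(\hat A-Y)}{1-Y}. \tag{10}$$

The right side of (10) is at most $Y\hat A$. It is also at most $(1-\gamma)\hat A$. Indeed, for $\hat A>0$ we have $\hat A-Y\le(T-Y)\hat A/T$, and
$$\frac{Y(T-Y)}{1-Y}=1+s-(1-Y)-\frac{s}{1-Y}\le(1-\sqrt s)^2=(1-\gamma)T.$$

*Step 3: integration.* Let $\mu(\theta)=\min\{1-\gamma,Y(\theta)\}$. The right side of (10) is at most $\mu(\theta)\hat A(\theta)$, and $Y(V)\geq\mu(V)$. Integrating over $\theta$ and using (9),
$$R-\hat R+\mathbb E[\mu(V)(V-S)]\le\mathbb E\int_0^V\mu(\theta)\,d\theta .$$
When $i$ wins, $V-S\ge(1-F_i(V))/f_i(V)$. For any price $\pi\ge r_i$ determined by its rivals, Fubini's theorem gives
$$\mathbb E\Big[\mu(v_i)\frac{1-F_i(v_i)}{f_i(v_i)}\mathbf 1\{v_i>\pi\}\Big]=\mathbb E\Big[\mathbf 1\{v_i>\pi\}\int_\pi^{v_i}\mu(\theta)\,d\theta\Big].$$
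Averaging over rivals and summing over bidders yields $\mathbb E[\mu(V)(V-S)]\ge\mathbb E\int_P^V\mu(\theta)\,d\theta$. Therefore
$$R-\hat R\le\mathbb E\int_0^P\mu(\theta)\,d\theta\le(1-\gamma)\hat R. \tag{11}$$
Since $2-\gamma\le1/\gamma$, this proves the second claim of part (ii).

*Step 4: negative virtual values.* In general, let $c=\max\{0,\max_i(-\varphi_i(r_i))\}$. Adding $c$ to every value and reserve raises each virtual value by $c$ and both virtual surpluses by $cT$. Applying (11) to the shifted environment gives
$$R-\hat R\le(1-\gamma)(\hat R+cT).$$
Concavity implies $0\le J_i(1)\le J_i(a_i)+(1-a_i)\varphi_i(r_i)$. Counting only profiles at which $i$ is the sole eligible bidder gives $\hat R\ge sJ_i(a_i)/(1-a_i)$. Hence $c\le\hat R/s$, and $\hat R+cT\le\hat R/s$. ∎
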